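# A SHORT PROOF OF CONTINUOUS DEPENDENCE FOR PARAMETRIC EVOLUTION INCLUSIONS OF THE SUBDIFFERENTIAL TYPE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We give a short proof of Papageorgiou's theorem that the solution set of a parametric subdifferential evolution inclusion is Vietoris and Hausdorff continuous in the parameter. The hypotheses are the original ones. The convex functionals satisfy Yotsutani's condition in time and are Mosco continuous in the parameter. The perturbation is convex valued, Lipschitz and of linear growth in the state, and Hausdorff continuous in the parameter. The initial data vary continuously with locally bounded energy, and one of two uniform compactness conditions holds. The proof applies the definition of Mosco convergence at each fixed time and treats both compactness conditions at once. Beyond textbook facts, it quotes only Yotsutani's existence theorem for a fixed parameter and a fixed forcing term.

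## 1. INTRODUCTION

Let $H$ be a separable Hilbert space, $E$ a complete metric space and $T=[0,b]$. This paper concerns the set $S(\lambda)\subseteq C(T,H)$, $\lambda\in E$, of strong solutions of

$$(1)\qquad \left\{\begin{array}{c}-\dot x(t)\in\partial\varphi(t,x(t),\lambda)+F(t,x(t),\lambda)\ \text{ a.e. on }T\\ x(0)=x_0(\lambda)\end{array}\right\}.$$

Under hypotheses $H(\varphi)$, $H(F)_3$, $H_c^1$ and $H_0$, all recalled below, Papageorgiou [9, Theorems 3.5 and 3.6] showed that $S$ has nonempty compact values and is continuous for the Vietoris topology and the Hausdorff metric. We give a simpler proof of this theorem under the same hypotheses.

Earlier, Papageorgiou [8] had treated time-independent functionals, and Kandilakis-Papageorgiou [4] time-dependent ones with a parametric orientor field $F$. Later, Tolstonogov [11] studied parameter dependence through Mosco convergence of integral functionals, and in [12] he considered nonconvex control problems. Papageorgiou-Rădulescu-Repovš [10] carried out a related analysis in evolution triples with compact embedding.

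The proof in [9] lifts $\varphi$ to an integral functional on $L^2(T,H)$ and obtains $G$-convergence of the subdifferentials from their resolvents. It also invokes a convergence theorem for evolution equations from Attouch [1], a pointwise description of weak limits of selections, continuity of projections onto moving sets, and existence and compactness theorems for (1) from two other papers. Each alternative in $H_c^1$ then gets its own Arzelà-Ascoli argument, one of them in the weak topology.

We use none of these tools. The failure of monotonicity between $\partial\varphi(t,\cdot,\lambda_n)$ and $\partial\varphi(t,\cdot,\lambda)$ along two trajectories is measured by a scalar quotient. This quotient is automatically measurable and bounded, and it tends to zero at almost every time by the definition of Mosco convergence (Lemma 3.1). Dominated convergence then gives one stability statement covering both compactness alternatives (Proposition 3.2). Together with a successive approximation, this statement yields existence, compactness and both semicontinuity properties.

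Several ingredients are borrowed. The quotient is a variant of the one in Vladimirov's pseudo-distance between monotone operators [13]. Estimating the negative part of a pairing at fixed times is a known device for pseudomonotone operators (see [10, Lemma 5]). The subtraction of a weak limit in Proposition 3.2 comes from case (ii) of the proof of Theorem 3.5 in [9]. The successive approximation is Filippov's [3]; for the use of such estimates in continuous dependence, see Markin [7], Lim [6] and [10].

Section 2 fixes the setting, and Section 3 contains the proof. Like the original proof, it needs an a priori bound that is uniform in $\lambda$. In [9] this bound is read off from estimates of Yotsutani [15]. We derive it in Section 4, so that the reader need not trace constants through [15].

## 2. PRELIMINARIES

We write $(\cdot,\cdot)$ for the inner product of $H$, $\rightharpoonup$ for weak convergence, $\|\cdot\|_q$ for $L^q$ norms in time, and $a^-=\max\{-a,0\}$. For a Banach space $X$, let $P_k(X)$ be the family of nonempty compact sets and $P_{wkc}(X)$ the family of nonempty weakly compact convex sets. The Hausdorff distance of nonempty bounded sets is

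$$h(A,C)=\max\Big\{\sup_{v\in A}d(v,C),\ \sup_{v\in C}d(v,A)\Big\}=\sup_{v\in X}|d(v,A)-d(v,C)|.$$

A multifunction $G$ on $E$ is *$h$-continuous* if it is continuous for this distance. It is *Vietoris continuous* if $\{\lambda:G(\lambda)\subseteq U\}$ and $\{\lambda:G(\lambda)\cap U\ne\varnothing\}$ are open for each open $U$. A multifunction $G$ on $T$ is *measurable* if all the functions $t\mapsto d(v,G(t))$ are Lebesgue measurable.

Let $\Gamma_0(H)$ be the class of proper, convex, lower semicontinuous functions $H\to\mathbb R\cup\{+\infty\}$. For $\varphi\in\Gamma_0(H)$, the relation $w\in\partial\varphi(x)$ means that $\varphi(x)\le\varphi(z)+(w,x-z)$ for all $z\in H$. Mosco convergence $\varphi_n\xrightarrow{M}\varphi$ means the following:

(i) $\varphi(x)\le\liminf\varphi_n(x_n)$ whenever $x_n\rightharpoonup x$;

(ii) for each $x$ there are $z_n\to x$ with $\varphi_n(z_n)\to\varphi(x)$.

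We keep the labels of [9] for the hypotheses.

$H(\varphi)$: $\varphi:T\times H\times E\to\mathbb R\cup\{+\infty\}$, and there is a null set $N\subseteq(0,b]$ such that:

1. $\varphi(t,\cdot,\lambda)\in\Gamma_0(H)$ for $t\in T\setminus N$ and $\lambda\in E$.
2. To each integer $r\ge1$ correspond $K_r>0$, $\alpha\in[0,1]$, a function $h_r$ of bounded variation on $T$, and $g_r\in W^{1,\beta}(T)$, where $\beta=\max\{2,1/(1-\alpha)\}\in[2,\infty]$, with the following property. Whenever $\lambda\in E$, $s\le t$ lie in $T\setminus N$, $\|x\|\le r$ and $\varphi(s,x,\lambda)<\infty$, some $\hat x\in H$ satisfies
$$\|\hat x-x\|\le|g_r(t)-g_r(s)|\,(\varphi(s,x,\lambda)+K_r)^\alpha,$$
$$\varphi(t,\hat x,\lambda)\le\varphi(s,x,\lambda)+|h_r(t)-h_r(s)|\,(\varphi(s,x,\lambda)+K_r).$$
3. $\varphi(t,\cdot,\lambda_n)\xrightarrow{M}\varphi(t,\cdot,\lambda)$ whenever $t\in T\setminus N$ and $\lambda_n\to\lambda$.

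*Remark.* The power in $H(\varphi)(2)$ presupposes that its base $\varphi(s,x,\lambda)+K_r$ is nonnegative, and we read the hypothesis accordingly. Conditions of this kind go back to Kenmochi (see [5]) and Yamada [14]. The present form is Yotsutani's [15].

$H_0$: The map $x_0:E\to H$ is continuous, and $\sup_{\lambda\in B}\varphi(0,x_0(\lambda),\lambda)<\infty$ for each compact $B\subseteq E$.

Given $f\in L^2(T,H)$, a *strong solution* of

$$(2)\qquad -\dot x(t)\in\partial\varphi(t,x(t),\lambda)+f(t)$$

on a compact interval is a continuous function that is locally absolutely continuous in the interior and satisfies (2) a.e. The result we quote is the following.

**Theorem 2.1** (Yotsutani [15]). *Assume $H(\varphi)(1)$ and $(2)$. Let $\lambda\in E$, $\sigma\in[0,b)\setminus N$, $f\in L^2(T,H)$ and $\varphi(\sigma,\xi,\lambda)<\infty$. Then (2) has a unique strong solution on $[\sigma,b]$ with $x(\sigma)=\xi$. It belongs to $W^{1,2}([\sigma,b],H)$, and $t\mapsto\varphi(t,x(t),\lambda)$ is integrable.*

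The case $\sigma>0$ is the case $\sigma=0$ after a translation of time.

Write $p(f,\lambda)$ for the solution on $T$ with initial value $x_0(\lambda)$. By definition, $S(\lambda)$ consists of the functions $x=p(f,\lambda)$ with $f\in L^2(T,H)$ and $f(t)\in F(t,x(t),\lambda)$ a.e.

If $x,y$ solve (2) with the same $\lambda$ and with forcing terms $f,\tilde f$, monotonicity gives $\frac12\frac d{dt}\|x-y\|^2\le\|f-\tilde f\|\,\|x-y\|$. Hence (see [2, Lemma A.5])

$$(3)\qquad \|x(t)-y(t)\|\le\|x(\sigma)-y(\sigma)\|+\int_\sigma^t\|f-\tilde f\|\,ds,\qquad \sigma\le t.$$

The next lemma is the a priori bound mentioned in the introduction. In [9] it is taken from (7.2) and (7.9) of [15]. We prove it in Section 4, independently of Section 3.

**Lemma 2.2.** *Assume $H(\varphi)$ and $H_0$. For each compact $B\subseteq E$ and each $\rho>0$ there is $M$ such that every $x=p(f,\lambda)$ with $\lambda\in B$ and $\|f\|_2\le\rho$ satisfies*

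$$\|x\|_\infty\le M,\qquad\|\dot x\|_2\le M,\qquad\varphi(t,x(t),\lambda)\le M\ \text{ a.e.}$$

## 3. CONTINUOUS DEPENDENCE RESULTS

Whenever a sequence $\lambda_n\to\lambda$ is given, $B$ denotes the compact set $\{\lambda,\lambda_1,\lambda_2,\dots\}$.

We begin with a statement that does not involve time. It requires no bound on the subgradients $w_n$.

**Lemma 3.1.** *Let $\varphi_n\xrightarrow{M}\varphi$ in $\Gamma_0(H)$, $w_n\in\partial\varphi_n(x_n)$ and $w\in\partial\varphi(x)$. If $\{x_n\}$ is bounded, then*

$$\varepsilon_n:=\frac{(w_n-w,\,x_n-x)^-}{1+\|w_n-w\|}\longrightarrow0.$$

*Proof.* Choose $z_n\to x$ with $\varphi_n(z_n)\to\varphi(x)<\infty$. The subgradient inequality gives

$$\gamma_n:=(w_n-w,x_n-z_n)\ge\varphi_n(x_n)-\varphi_n(z_n)-(w,x_n-z_n).$$

Every subsequence has a further subsequence along which $x_n\rightharpoonup\xi$ for some $\xi$. Along it, the lower limit of the right side is at least $\varphi(\xi)-\varphi(x)-(w,\xi-x)\ge0$. Thus $\gamma_n^-\to0$, and $\varepsilon_n\le\gamma_n^-+\|z_n-x\|\to0$. $\square$

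**Proposition 3.2.** *Assume $H(\varphi)$ and $H_0$. Let $\lambda_n\to\lambda$, and let $f_n\rightharpoonup f$ in $L^2(T,H)$ with $\|f_n(t)\|\le\psi(t)$ a.e. for some $\psi\in L^2(T)$. Put $x_n=p(f_n,\lambda_n)$ and $x=p(f,\lambda)$. Suppose that*

$$(4)\qquad\text{for a.e. }t,\text{ at least one of }\{x_n(t)\}_{n\ge1},\ \{f_n(t)\}_{n\ge1}\text{ is relatively compact in }H.$$

*Then $x_n\to x$ in $C(T,H)$.*

*Proof.* The assumptions pass to subsequences, so it suffices to prove convergence along one subsequence. Put

$$u_n=x_n-x,\qquad w_n=-\dot x_n-f_n,\qquad w=-\dot x-f.$$

By Lemma 2.2, $\{u_n\}$ is bounded in the Hilbert space $W^{1,2}(T,H)$ and $\{w_n\}$ is bounded in $L^2(T,H)$. We may assume that $u_n\rightharpoonup u$ in $W^{1,2}(T,H)$. Then $u_n(t)\rightharpoonup u(t)$ for every $t$.

Let $\varepsilon_n(t)$ be the quotient of Lemma 3.1 formed from $x_n(t),w_n(t),x(t),w(t)$. Since $\dot u_n=-(w_n-w)-(f_n-f)$, we have for each $t\in T$

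$$\begin{aligned}\tfrac12\|u_n(t)\|^2\le{}&\tfrac12\|u_n(0)\|^2-\int_0^t(f_n-f,u)\,ds\\&+\int_0^b\varepsilon_n\,(1+\|w_n-w\|)\,ds+\int_0^b|(f_n-f,u_n-u)|\,ds.\end{aligned}$$

The first term on the right tends to zero by $H_0$, and the second because $f_n\rightharpoonup f$.

For the third term, Lemma 3.1 gives $\varepsilon_n\to0$ a.e., while $0\le\varepsilon_n\le\sup_m\|u_m\|_\infty$. So $\varepsilon_n\to0$ in $L^2(T)$, and the term tends to zero by the Cauchy-Schwarz inequality.

In the fourth term, the integrand is at most a constant times $\psi+\|f\|$. It tends to zero a.e. by (4). Indeed, if $\{x_n(s)\}$ is relatively compact, then $u_n(s)\to u(s)$ strongly. If $\{f_n(s)\}$ is relatively compact, then we are pairing a relatively compact sequence with a weakly null one. Dominated convergence applies.

Hence $u_n(t)\to0$ for every $t$. The convergence is uniform, because $\|u_n(t)-u_n(s)\|\le|t-s|^{1/2}\sup_m\|\dot u_m\|_2$. $\square$

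We now bring in the orientor field.

$H(F)_3$: $F:T\times H\times E\to P_{wkc}(H)$ is measurable in $t$ and $h$-continuous in $\lambda$. For each compact $B\subseteq E$ there are nonnegative $k_B\in L^1(T)$ and $a_B,c_B\in L^2(T)$ such that, for a.e. $t$, all $x,y\in H$ and all $\lambda\in B$,

$$h(F(t,x,\lambda),F(t,y,\lambda))\le k_B(t)\|x-y\|,\qquad\sup_{v\in F(t,x,\lambda)}\|v\|\le a_B(t)+c_B(t)\|x\|.$$

*Remark.* The function $d(v,F(t,x,\lambda))$ is measurable in $t$ and continuous in $(v,x)$. So $t\mapsto d(f(t),F(t,y(t),\lambda))$ is measurable whenever $f$ and $y$ are. The nearest point $\operatorname{proj}(f(t);F(t,y(t),\lambda))$ is then measurable too. Indeed, for closed convex $C$ the vector $v-\operatorname{proj}(v;C)$ is the gradient of $\frac12d(\cdot,C)^2$ at $v$, so its coordinates are limits of difference quotients.

For $f\in L^1(T,H)$ and $y\in C(T,H)$, define the defect

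$$\Delta(f,y,\lambda)=\int_0^bd\big(f(t),F(t,y(t),\lambda)\big)\,dt.$$

It is convex and $1$-Lipschitz in $f\in L^1(T,H)$, and it vanishes exactly when $f(t)\in F(t,y(t),\lambda)$ a.e. If $y_n\to y$ in $C(T,H)$ and $\lambda_n\to\lambda$, dominated convergence gives

$$(5)\qquad\begin{aligned}&\sup_f|\Delta(f,y_n,\lambda_n)-\Delta(f,y,\lambda)|\\&\qquad\le\|k_B\|_1\|y_n-y\|_\infty+\int_0^bh\big(F(t,y(t),\lambda_n),F(t,y(t),\lambda)\big)\,dt\longrightarrow0.\end{aligned}$$

Filippov's estimate takes the following form.

**Lemma 3.3.** *Assume $H(\varphi)$, $H(F)_3$ and $H_0$. Let $B\subseteq E$ be compact, $\lambda\in B$, $f\in L^2(T,H)$ and $y=p(f,\lambda)$. Then there is $x\in S(\lambda)$ with*

$$\|x-y\|_\infty\le\exp(\|k_B\|_1)\,\Delta(f,y,\lambda).$$

*In particular, $S(\lambda)\neq\varnothing$.*

*Proof.* Starting from $f_0=f$, define

$$y_j=p(f_j,\lambda),\qquad f_{j+1}(t)=\operatorname{proj}\big(f_j(t);F(t,y_j(t),\lambda)\big),\qquad D_j(t)=\int_0^t\|f_{j+1}-f_j\|\,ds.$$

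The growth condition gives $f_j\in L^2(T,H)$, and $D_0(b)=\Delta(f,y,\lambda)$. For $j\ge1$ we have $f_j(t)\in F(t,y_{j-1}(t),\lambda)$, so by (3)

$$\|f_{j+1}(t)-f_j(t)\|\le k_B(t)\|y_j(t)-y_{j-1}(t)\|\le k_B(t)D_{j-1}(t)\quad\text{a.e.}$$

By induction, $D_j(t)\le D_0(b)\big(\int_0^tk_B\,ds\big)^j/j!$. Summing over $j$ and using (3), we find that $f_j\to\bar f$ in $L^1(T,H)$ and $y_j\to x$ in $C(T,H)$, and that $x$ satisfies the stated bound.

Since $\Delta(f_{j+1},y_j,\lambda)=0$, (5) and the continuity of $\Delta$ in $f$ give $\Delta(\bar f,x,\lambda)=0$. Hence $\bar f\in L^2(T,H)$ by the growth condition, and $x=p(\bar f,\lambda)$ by (3). Thus $x\in S(\lambda)$. $\square$

**Proposition 3.4.** *Assume $H(\varphi)$, $H(F)_3$ and $H_0$. If $\lambda_n\to\lambda$ and $x\in S(\lambda)$, then $d(x,S(\lambda_n))\to0$.*

*Proof.* Write $x=p(f,\lambda)$ with $\Delta(f,x,\lambda)=0$. The constant sequence $f_n=f$ satisfies (4), so $y_n=p(f,\lambda_n)\to x$ by Proposition 3.2. By Lemma 3.3 and (5),

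$$d(x,S(\lambda_n))\le\|x-y_n\|_\infty+\exp(\|k_B\|_1)\,\Delta(f,y_n,\lambda_n)\to0.\qquad\square$$

The compactness hypothesis enters only at this point.

$H_c^1$: At least one of the following holds.

1. The set $\bigcup_{\lambda\in B}\{z\in H:\|z\|^2+\varphi(t,z,\lambda)\le\theta\}$ is relatively compact whenever $t\in T\setminus N$, $B\subseteq E$ is compact and $\theta\ge0$.
2. The set $\bigcup_{\lambda\in B}F(t,K,\lambda)$ is relatively compact whenever $t\in T\setminus N$, $B\subseteq E$ is compact and $K\subseteq H$ is bounded.

**Proposition 3.5.** *Assume $H(\varphi)$, $H(F)_3$, $H_c^1$ and $H_0$. If $\lambda_n\to\lambda$ and $x_n\in S(\lambda_n)$, then a subsequence of $\{x_n\}$ converges in $C(T,H)$ to an element of $S(\lambda)$.*

*Proof.* Write $x_n=p(f_n,\lambda_n)$ with $\Delta(f_n,x_n,\lambda_n)=0$. By (3),

$$\|x_n(t)\|\le\|p(0,\lambda_n)\|_\infty+\int_0^t(a_B+c_B\|x_n\|)\,ds.$$

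Lemma 2.2 and Gronwall's inequality give $M_1:=\sup_n\|x_n\|_\infty<\infty$. So $\|f_n(t)\|\le a_B(t)+M_1c_B(t)$ a.e., and along a subsequence $f_n\rightharpoonup f$ in $L^2(T,H)$.

Under $H_c^1(1)$, Lemma 2.2 shows that $\{x_n(t)\}$ is relatively compact for a.e. $t$. Under $H_c^1(2)$, the same is true of $\{f_n(t)\}$. So (4) holds, and Proposition 3.2 gives $x_n\to x:=p(f,\lambda)$.

The functional $\Delta(\cdot,x,\lambda)$ is convex and continuous on $L^2(T,H)$, hence weakly lower semicontinuous. With (5), this gives

$$\Delta(f,x,\lambda)\le\liminf\Delta(f_n,x,\lambda)=\liminf\Delta(f_n,x_n,\lambda_n)=0.$$

Therefore $x\in S(\lambda)$. $\square$

We arrive at Theorems 3.5 and 3.6 of [9].

**Theorem 3.6.** *Under hypotheses $H(\varphi)$, $H(F)_3$, $H_c^1$ and $H_0$, each $S(\lambda)$ is nonempty and compact, and $S:E\to P_k(C(T,H))$ is both $h$-continuous and Vietoris continuous.*

*Proof.* The set $S(\lambda)$ is nonempty by Lemma 3.3, and compact by Proposition 3.5 with $\lambda_n\equiv\lambda$.

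Let $\lambda_n\to\lambda$. Proposition 3.5, applied to subsequences, gives $\sup_{x\in S(\lambda_n)}d(x,S(\lambda))\to0$. By Proposition 3.4, the $1$-Lipschitz functions $d(\cdot,S(\lambda_n))$ tend to zero pointwise on the compact set $S(\lambda)$, hence uniformly on it. So $h(S(\lambda_n),S(\lambda))\to0$.

An open set containing the compact set $S(\lambda)$ contains an $\varepsilon$-neighborhood of it. An open set meeting $S(\lambda)$ contains a ball centered at one of its points. Vietoris continuity therefore follows from $h$-continuity. $\square$

*Remark.* Hypothesis $H_c^1$ served only to verify (4), so the alternative that holds may be allowed to depend on $t$. Moreover, (4) is automatic when $\{x_n\}$ is already known to converge in $C(T,H)$. Thus, under $H(\varphi)$, $H(F)_3$ and $H_0$ alone, the proof of Proposition 3.5 shows that $S$ has a closed graph. With Proposition 3.4, this gives the Kuratowski convergence $S(\lambda_n)\to S(\lambda)$ of [9, Theorem 3.3] without a compactness hypothesis. The values are then closed, but need not be compact.

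## 4. THE A PRIORI BOUND

Here we deduce Lemma 2.2 from Theorem 2.1. The method, an energy inequality combined with local comparison curves, is the usual one in this theory (cf. [5], [15]). We drop $\lambda\in B$ from the notation. No constant below depends on it.

*Proof of Lemma 2.2.* **Step 1: an energy inequality.** Let $x$ be a solution given by Theorem 2.1, restricted to $I=[\sigma,\tau]$. We claim that for each integer $r\ge1$ there is $C_r>0$, independent of $x$, $f$ and $I$, such that, with norms taken over $I$,

$$(6)\qquad\begin{gathered}\max\Big\{\|x\|_\infty,\ \|f\|_2,\ \varphi(\sigma,x(\sigma)),\ \int_I\varphi(t,x(t))\,dt\Big\}\le r\\ \Longrightarrow\quad\|\dot x\|_2\le C_r\ \text{ and }\ |\varphi(t,x(t))|\le C_r\text{ a.e. on }I.\end{gathered}$$

Put $w=-\dot x-f$ and $e(t)=\varphi(t,x(t))+K_r+1\ge1$. At the point $x(s)$, the inequalities of $H(\varphi)(2)$ remain true with $e(s)$ in place of $\varphi(s,x(s))+K_r$. We may then replace $\alpha$ by $\max\{\alpha,\frac12\}$, so that $1/\beta=1-\alpha$. Let $V(t)$ be the variation of $h_r$ on $[0,t]$, and let $\ell=\log e-V$.

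Fix $\eta>0$ and write $s=\max\{\sigma,t-\eta\}$. For a.e. $t\in I$, take the point $\hat x$ associated with $x(s)$ by $H(\varphi)(2)$. From $\varphi(t,x(t))\le\varphi(t,\hat x)+(w(t),x(t)-\hat x)$ we obtain

$$e(t)-e(s)\le(w(t),x(t)-x(s))+\|w(t)\|\,|g_r(t)-g_r(s)|\,e(s)^\alpha+(V(t)-V(s))\,e(s).$$

Dividing by $e(s)$ and using $\log a\le a-1$ gives

$$\ell(t)-\ell(s)\le(w(t),x(t)-x(s))\,e(s)^{-1}+\|w(t)\|\,|g_r(t)-g_r(s)|\,e(s)^{\alpha-1}.$$

Integrate over $t\in[\sigma,\theta]$, where $\theta\in(\sigma,\tau)$ is a Lebesgue point of $\ell$. Divide by $\eta$ and let $\eta\to0$. The left side is $\eta^{-1}\int_{\theta-\eta}^\theta\ell\,dt-\ell(\sigma)$, which tends to $\ell(\theta)-\ell(\sigma)$. On the right, the difference quotients of $x$ and $g_r$ converge in $L^2$. The factors $e(s)^{-1}$ and $e(s)^{\alpha-1}$ are bounded by $1$ and converge in measure. Hence

$$\ell(\theta)-\ell(\sigma)\le\int_\sigma^\theta\frac{(w,\dot x)+\|w\|\,|\dot g_r|\,e^\alpha}{e}\,dt.$$

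Since $\dot x=-w-f$, the numerator is at most $-\frac12\|w\|^2+\|f\|^2+|\dot g_r|^2e^{2\alpha}$. Hölder's inequality, with $2/\beta+(2\alpha-1)=1$, now gives

$$\log e(\theta)+\frac12\int_\sigma^\theta\frac{\|w\|^2}{e}\,dt\le\log e(\sigma)+V(b)+\|f\|_2^2+\|\dot g_r\|_{L^\beta(T)}^2\Big(\int_Ie\,dt\Big)^{2\alpha-1}.$$

The right side is bounded in terms of $r$, and both terms on the left are nonnegative. This bounds $e$ a.e., then $\|w\|_2$, and then $\|\dot x\|_2$. So (6) holds.

**Step 2: comparison curves.** Apply $H(\varphi)(2)$ to $x_0(\lambda)$ with $s=0$. By $H_0$, there is an integer $R\ge1$ such that for every $\sigma\in[0,b)\setminus N$ some $\xi$ satisfies $\|\xi\|\le R$ and $\varphi(\sigma,\xi)\le R$. Let $y$ solve (2) on $[\sigma,b]$ with zero forcing and $y(\sigma)=\xi$.

Let $[\sigma,\tau]\subseteq[\sigma,b]$ be the largest interval starting at $\sigma$ on which the continuous function

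$$q(t)=\|y(t)-\xi\|+\int_\sigma^t|\varphi(s,y(s))|\,ds$$

is at most $1$. By (6), with $C=C_{R+1}$, we have on this interval

$$(7)\qquad\|y\|_\infty\le R+1,\qquad\|\dot y\|_2\le C,\qquad|\varphi(t,y(t))|\le C\ \text{ a.e.}$$

If $\tau<b$, then $1=q(\tau)\le C(\sqrt{\tau-\sigma}+\tau-\sigma)$. So (7) holds on $[\sigma,\sigma+\delta]\cap T$, where $\delta>0$ is defined by $C(\sqrt\delta+\delta)=1$.

**Step 3: conclusion.** Fix a finite partition of $T$ into intervals of length at most $\delta$ whose left endpoints lie outside $N$. Let $x=p(f,\lambda)$ with $\|f\|_2\le\rho$. On the interval with left endpoint $\sigma$, compare $x$ with the curve $y$ of Step 2. By (3) and (7),

$$\|x(t)\|\le\|x(\sigma)\|+2R+1+\rho\sqrt b.$$

Iterating over the partition bounds $\|x\|_\infty$. On the same interval, the subgradient inequality gives

$$\varphi(t,x)\le\varphi(t,y)-(\dot y+f,\,x-y)-\frac12\frac d{dt}\|x-y\|^2\quad\text{a.e.}$$

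Integrating, using (7) and summing over the partition bounds $\int_T\varphi(t,x(t))\,dt$ from above. By these two bounds and $H_0$, the premise of (6) holds on $T$ with an integer $r$ depending only on $B$ and $\rho$. Take $M=\max\{r,C_r\}$. $\square$

## REFERENCES

1. H. Attouch, *Variational convergence for functions and operators*, Pitman, London, 1984.
2. H. Brezis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.
3. A. F. Filippov, *Classical solutions of differential equations with multi-valued right-hand side*, SIAM J. Control **5** (1967), 609–621.
4. D. Kandilakis and N. S. Papageorgiou, *Evolution inclusions of the subdifferential type depending on a parameter*, Comment. Math. Univ. Carolin. **33** (1992), 437–449.
5. N. Kenmochi, *Solvability of nonlinear evolution equations with time-dependent constraints and applications*, Bull. Fac. Ed. Chiba Univ. **30** (1981), 1–87.
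6. T.-C. Lim, *On fixed point stability for set-valued contractive mappings with applications to generalized differential equations*, J. Math. Anal. Appl. **110** (1985), 436–441.
7. J. T. Markin, *Continuous dependence of fixed point sets*, Proc. Amer. Math. Soc. **38** (1973), 545–547.
8. N. S. Papageorgiou, *Continuous dependence results for subdifferential inclusions*, Z. Anal. Anwend. **12** (1993), 137–152.
9. N. S. Papageorgiou, *On parametric evolution inclusions of the subdifferential type with applications to optimal control problems*, Trans. Amer. Math. Soc. **347** (1995), 203–231.
10. N. S. Papageorgiou, V. D. Rădulescu and D. D. Repovš, *Sensitivity analysis for optimal control problems governed by nonlinear evolution inclusions*, arXiv:1704.06770 (2017).
11. A. A. Tolstonogov, *Mosco convergence of integral functionals and its applications*, Sb. Math. **200** (2009), 429–454.
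12. A. A. Tolstonogov, *Variational stability of optimal control problems involving subdifferential operators*, Sb. Math. **202** (2011), 583–619.
13. A. A. Vladimirov, *Nonstationary dissipative evolution equations in a Hilbert space*, Nonlinear Anal. **17** (1991), 499–518.
14. Y. Yamada, *On evolution equations generated by subdifferential operators*, J. Fac. Sci. Univ. Tokyo Sect. IA **23** (1976), 491–515.
15. S. Yotsutani, *Evolution equations associated with the subdifferentials*, J. Math. Soc. Japan **31** (1978), 623–646.
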